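# Optimal Matching Determines the Regret of Online Non-convex Optimization with Multi-Point Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online non-convex optimization when the player sees only $k\ge2$ values of each Lipschitz cost function. If the whole function is revealed, recursive exponential weighting is known to attain a regret of $O(\sqrt T)$. We show that the price of seeing less is the cost of a random matching. For every compact decision set in $\mathbb R^n$ and every $k\ge 2$, the minimax regret is of order $\sqrt T+M_{kT}/k$, up to powers of $\log\log(kT)$ in the second term. Here $M_N$ is the expected cost of optimally matching two samples of $N$ points from the worst distribution on the set. For two evaluations on a square, the regret is therefore $\sqrt T(\log T)^{1/2+o(1)}$. To the best of our knowledge, both the characterization and this rate are new.

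## 1 Introduction

In online convex optimization [19], a player repeatedly chooses a decision and then learns a convex cost function. Performance is measured by the **regret**, the excess of the player's cumulative cost over that of the best fixed decision. The optimal regret after $T$ iterations is of order $\sqrt T$. Agarwal, Dekel and Xiao [1] showed that two values of each cost function already suffice for this rate.

Convexity is not needed when the whole function is revealed. For Lipschitz costs on a bounded subset of $\mathbb R^n$, exponential weighting attains $O(\sqrt{T\log T})$ [12, 14]. Yang, Tan and Wong [18] obtained $O(\sqrt T)$ by weighting recursively over a layered partition, a form of chaining (see also [7]). They posed partial feedback as a direction for further work. This raises the question of how many evaluations their bound needs, and what the regret is with fewer.

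With one evaluation, the regret on a cube is about $T^{(n+1)/(n+2)}$ [11]. The works closest to ours use two. Eldowa, Rahier, Cablant, Mertikopoulos and Gaillard [9] gave a tree-based algorithm that recovers $\sqrt T$ for $n=1$, and for $n=2$ up to logarithmic factors. Eldowa and Gaillard [8] treated contextual problems. For Lipschitz policies, their bound is $O(\sqrt T\log^{3/2}T)$ when the action and context dimensions add up to two, and $O(T^{1-1/d})$ when they add up to $d>2$. Such bounds count the cells at each scale. We will see that these counts do not determine the regret.

This paper identifies a quantity that does, up to iterated logarithms. Let $M_N$ be the worst-case expected cost of matching two random $N$-point samples from the decision set. With $\Lambda\asymp\log\log(kT)$, we prove
$$
\sqrt T+\frac{M_{kT}}{\Lambda k}\ \lesssim\ \mathsf{regret}_{T,k}\ \lesssim\ \sqrt T+\Lambda^{5/2}\,\frac{M_{kT}}{k}
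$$
for every compact decision set and every $k\ge2$. For $k=2$, the lower bound holds without $\Lambda$. On the square, the logarithm in the Ajtai–Komlós–Tusnády matching theorem [2] thus brings back the factor $\sqrt{\log T}$ that [18] removed. Removing it again takes $(\log T)^{1+o(1)}$ evaluations per iteration.

The algorithm rests on two ideas. First, cheap matchings yield a single distribution over pairs of points that explores all layers at once. Second, a cell is retired once its posterior probability exceeds its prior probability by a polylogarithmic factor. The layers not yet retired are grouped into windows, and each window is charged only $O(\Lambda)$ units of information.

Several tools are borrowed. The Bayesian method follows [5, 15], and the square-root potential follows [13]. The link between matching and Dirichlet energy, and the use of Lipschitz truncation, come from the matching literature [3, 6]. The windows are the binary decomposition of the Rademacher–Menshov argument.

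## 2 Problem Setting of Online Non-Convex Optimization with Multi-Point Feedback

The decision set $\mathcal K\subset\mathbb R^n$ is compact and scaled to have diameter $1$. Fix an endpoint $o$ of a diameter. Let $\mathcal F$ be the family of $1$-Lipschitz functions $\mathcal K\to[-1,1]$.

The adversary fixes $f_1,\dots,f_T\in\mathcal F$ in advance. At iteration $t$, the player commits to $k\ge2$ points $x_{t,1},\dots,x_{t,k}$ simultaneously, possibly at random. The player pays their average cost and observes the $k$ values. The minimax regret is
$$
\mathsf{regret}_{T,k}\overset{\text{def}}=\inf_{\text{player}}\ \sup_{f_1,\dots,f_T\in\mathcal F}\left\{\mathbb E\sum_{t=1}^T\frac1k\sum_{j=1}^kf_t(x_{t,j})-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x)\right\}.
$$

For independent points $X_i,X_i'$ with a common law $\mu$ on $\mathcal K$, define
$$
M_N\overset{\text{def}}=\sup_\mu\mathbb E\min_{\sigma}\sum_{i=1}^N\|X_i-X'_{\sigma(i)}\|
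=\sup_\mu\mathbb E\sup_{\operatorname{Lip}(F)\le1}\sum_{i=1}^N\big(F(X_i)-F(X_i')\big).
$$
The minimum is over permutations, and the equality is Kantorovich–Rubinstein duality. By Jensen's inequality, $M_N$ is nondecreasing. Two points at distance $1$ show that $M_N\gtrsim\sqrt N$.

Constants, including those hidden in $\lesssim$, depend only on $n$. We assume $kT\ge16$ and put
$$
N=kT,\qquad h=\log_2N,\qquad \Lambda=\lceil2\log_2h\rceil,\qquad\theta=h^5.
$$

We use two classical extension theorems for a finite nonempty set $Z\subset\mathbb R^n$. By McShane's theorem, a real function on $Z$ extends to $\mathbb R^n$ with the same Lipschitz constant. By Whitney's theorem [16, Ch. VI], there is a *linear* extension operator that increases Lipschitz constants by a factor depending only on $n$.

## 3 The Layered Comparison Online Algorithm

We first discretize the decision set and build the distribution used for exploration. We then describe the algorithm, bound its regret, and prove the lower bound.

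### 3.1 Set Discretization

The upper bound uses $M_N$ through the following estimate.

**Lemma 3.1.** *Let $\mu$ be a distribution on at most $N$ points of $\mathcal K$, and let $\epsilon_x$ be independent random signs. Then*
$$
\mathbb E\sup_{\operatorname{Lip}(F)\le1}\sum_x\epsilon_x\sqrt{\mu(x)}\,\big(F(x)-F(o)\big)\lesssim M_N/\sqrt N .
$$
*In particular, if $\mathcal K$ contains $J\le N$ points at mutual distance at least $r$, where $r\le1$, then $r\sqrt J\lesssim M_N/\sqrt N$.*

**Proof.** Let $\mu'$ be the average of $\mu$ and the uniform distribution on its support. Draw $X_1,\dots,X_N$ from $\mu'$, take independent signs $\eta_i$, and put $W_x=\sum_i\eta_i\mathbf 1\{X_i=x\}$.

With $\lambda=N\mu'(x)\ge1/2$, we have $\mathbb EW_x^2=\lambda$ and $\mathbb EW_x^4\le5\lambda^2$. Hölder's inequality gives $\mathbb E|W_x|\ge\sqrt{N\mu(x)/10}$. Moreover, $(W_x)$ has the same law as $(\epsilon_x|W_x|)$.

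By Jensen's inequality and the contraction principle, $\sqrt{N/10}$ times the left side of the claim is at most
$$
\mathbb E\sup_F\sum_i\eta_i\big(F(X_i)-F(o)\big)
\le\mathbb E\sup_F\sum_i\eta_i\big(F(X_i)-F(X_i')\big)+\sqrt N\le M_N+\sqrt N .
$$

For the last statement, let $\mu$ be uniform on the $J$ points. Extend $F(x)=r\epsilon_x/2$ to a $1$-Lipschitz function bounded by $r/2$. The left side is then at least $r(\sqrt J-1)/2$. ∎

Choose sets $\{o\}=Y_0\subset Y_1\subset\cdots$, where $Y_l$ is a maximal subset of $\mathcal K$ with pairwise distances exceeding $2^{-l}$. Every point of $\mathcal K$ is within $2^{-l}$ of $Y_l$.

Let $m$ be the largest integer with $m\le h$ and $|Y_m|\le N$, and put $Y=Y_m$. Lemma 3.1 gives
$$
2^{-l}\sqrt{|Y_l|}\lesssim M_N/\sqrt N\quad(l\le m),\qquad T2^{-m}\lesssim M_N/k. \tag{1}
$$
For the second inequality, either $2^{-m}\le2/N$, or the lemma applies to $N$ points of $Y_{m+1}$.

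Competing only with $Y$ therefore adds $O(M_N/k)$ to the regret. If $m=0$, this already proves the upper bound, so we assume $m\ge1$.

### 3.2 Set Partition and the Exploration Distribution

Form a tree whose nodes in layer $l\le m$ are the points of $Y_l$. The parent of a node is a nearest point of $Y_{l-1}$. The leaves below a node form its *cell*. A path down from layer $l$ has length at most $2^{1-l}$, so a cell in that layer has diameter at most $2^{2-l}$.

We identify nodes with their cells, keeping the layer as part of the label. The parent of $Q$ is denoted by $Q^\uparrow$.

For $g:Y\to\mathbb R$ and a distribution $q$ on $Y\times Y$, write
$$
\nabla g(y,z)=\frac{g(y)-g(z)}{\|y-z\|},\qquad\nabla g(y,y)=0,\qquad\mathcal E_q(g)=\mathbb E_{e\sim q}\,\nabla g(e)^2 .
$$
The next lemma turns cheap matchings into a network of small effective resistance.

**Lemma 3.2.** *There are a distribution $\pi$ on $Y\times Y$ and a number $1\le A\lesssim\sqrt{\Lambda/N}\,M_N$ such that*
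$$
(g(x)-g(o))^2\le A^2\mathcal E_\pi(g)\qquad\text{for all }x\in Y\text{ and }g:Y\to\mathbb R.
$$

**Proof.** We first find $A$ such that, for every distribution $\mu$ on $Y$ and all functions $(g_x)_{x\in Y}$,
$$
\sum_x\mu(x)\big(g_x(x)-g_x(o)\big)\le A\max_e\Big(\sum_x\mu(x)\nabla g_x(e)^2\Big)^{1/2}. \tag{2}
$$
Normalize the maximum to be $1$. With independent signs $\epsilon_x$, define a random function and a random functional by
$$
F=\sum_x\epsilon_x\sqrt{\mu(x)}\,g_x,\qquad\nu(g)=\sum_x\epsilon_x\sqrt{\mu(x)}\,\big(g(x)-g(o)\big).
$$
The left side of (2) is $\mathbb E\nu(F)$. Put $s=\sqrt{10\ln h}$. Hoeffding's inequality gives $\Pr[|\nabla F(e)|>s]\le2h^{-5}$ for each pair $e$.

Call a node $y$ in layer $l$ *bad* if $|\nabla F(y,z)|>s$ for some $z\in Y_l$ within distance $6\cdot2^{-l}$. There are at most $13^n$ such points $z$, and the parent of $y$ is one of them. Call a node *clean* if neither it nor any ancestor is bad. A node fails to be clean with probability $O(h^{-4})$.

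We claim that $F$ is $10s$-Lipschitz on the points of clean nodes. Take two such points with $2^{-j}<\|y-z\|\le2^{1-j}$. They cannot both belong to $Y_{j-1}$, so at least one of the two nodes lies in a layer $l\ge j$. Replace each node with $l\ge j$ by its ancestor in layer $j$. Each replacement changes $F$ by at most $2s2^{-j}$.

The resulting points belong to $Y_j$ and are within $6\cdot2^{-j}$ of each other. At least one is a clean node of layer $j$. Hence $|F(y)-F(z)|\le10s2^{-j}$, which proves the claim.

Extend $F$ from these points to a $10s$-Lipschitz function $\widetilde F$. Lemma 3.1 gives $\mathbb E\nu(\widetilde F)\lesssim sM_N/\sqrt N$. For $D=F-\widetilde F$, telescoping along the tree gives
$$
\nu(D)=\sum_{l=1}^m\ \sum_{Q\text{ in layer }l}\Big(\sum_{x\in Q}\epsilon_x\sqrt{\mu(x)}\Big)\big(D(y_Q)-D(y_{Q^\uparrow})\big),
$$
where $y_Q$ is the point of node $Q$.

Clean nodes contribute zero. By Hölder's inequality with exponents $2,4,4$, each term has expected absolute value $O(\sqrt{\mu(Q)}\cdot s2^{-l}\cdot h^{-1})$. Thus (1) gives
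$$
\mathbb E|\nu(D)|\lesssim\frac sh\sum_{l=1}^m2^{-l}\sqrt{|Y_l|}\lesssim sM_N/\sqrt N,
$$
and (2) follows.

We finish with the separation argument of Pietsch's factorization theorem. Consider the vectors $(\nabla g(e)^2)_e$ for which $g(x)-g(o)=1$ for some $x$. In a convex combination of them, average the functions associated with the same $x$. Convexity and (2) show that the combination has a coordinate of at least $A^{-2}$.

Their convex hull can therefore be separated from the open set $\{v:v_e<A^{-2}\text{ for all }e\}$. The separating functional is nonnegative, and normalizing it gives $\pi$. ∎

For a signed measure $\nu$ of total mass zero, put $\|\nu\|_\pi=\sup\{\nu(g):\mathcal E_\pi(g)\le1\}$. This is a Hilbert norm, and $\|\delta_x-\delta_o\|_\pi\le A$.

**Lemma 3.3.** *We have $V\overset{\text{def}}=\sum_{l=1}^m4^{-l}|Y_l|\lesssim\Lambda^2A^2$.*

**Proof.** Let $\pi'$ be the law of a uniformly chosen endpoint of a pair drawn from $\pi$. Put
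$$
\sigma=\frac12\pi'+\frac1{2m}\sum_{l=1}^m\operatorname{Unif}(Y_l).
$$
Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $\mathcal E_\pi$ on $L^2(\sigma)$. Expansion in eigenfunctions gives
$$
\sum_{j\ge2}\lambda_j^{-1}=\sum_x\sigma(x)\|\delta_x-\sigma\|_\pi^2\le\sum_x\sigma(x)\|\delta_x-\delta_o\|_\pi^2\le A^2. \tag{3}
$$

Fix $l$. The closed balls of radius $2^{-l-1}$ around the points of $Y_l$ are disjoint. At least half have mass at most $2/|Y_l|$, while each center has mass at least $1/(2m|Y_l|)$.

Grow such a ball from its center in $\Lambda$ steps of width $\delta=2^{-l-1}/\Lambda$. Since $2^\Lambda\ge4m$, some step at most doubles the mass. Let $g$ be the $1/\delta$-Lipschitz radial function that falls from $1$ to $0$ across this step. Then
$$
\mathcal E_\pi(g)\le4\delta^{-2}\sigma(\text{outer ball})\le8\delta^{-2}\|g\|_{L^2(\sigma)}^2.
$$

These functions have disjoint supports, and a pair meets at most two supports. The min-max principle gives $\lambda_j\lesssim\Lambda^24^l$ whenever $j\le\lceil|Y_l|/2\rceil$. For fixed $j$, the sum of $4^{-l}$ over these $l$ is at most $4/3$ times its largest term. Hence (3) yields
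$$
\sum_l4^{-l}\big(|Y_l|/2-1\big)\lesssim\Lambda^2A^2.
$$
Since $A\ge1$, the claim follows. ∎

### 3.3 The Algorithm

The player uses $\lfloor k/2\rfloor$ pairs of points of $Y$. From each pair $e$, it keeps only a random sign with mean $\nabla f_t(e)$. There are finitely many deterministic strategies based on these signs. By the minimax theorem, it suffices to bound the expected regret against $Y$ for each finitely supported prior on $(f_1,\dots,f_T)$, using a strategy that may depend on the prior.

Fix such a prior. Let $X^*$ be the best point of $Y$ in hindsight and $\mu$ its law. Discard cells of $\mu$-measure zero, and let $\mu_Q$ be $\mu$ conditioned on $Q$. Write $\mathbb E_t$ for expectation given the pairs and signs before iteration $t$. Let $p_t$ be the corresponding posterior of $X^*$, so that $p_1=\mu$.

A cell is *retired* at time $t$ if it or one of its ancestors is a cell $P$ with $p_s(P)>\theta\mu(P)$ for some $s\le t$. Otherwise it is *active*.

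We now describe one iteration. Write $p=p_t$, and consider only cells with $p(Q)>0$.

**Affordable points.** Exploration is paid for, so we sort points by expected cost. Let $y_0$ minimize $\bar f=\mathbb E_tf_t$ on $Y$, and put
$$
a(y)=\bar f(y)-\bar f(y_0),\qquad\bar a=\sum_xp(x)a(x),\qquad Z_i=\{y\in Y:a(y)\le4^i\bar a\}.
$$
The *index* $i(Q)$ is the least $i\ge0$ such that $Q$ meets $Z_i$. It is nondecreasing down the tree. If $\bar a>0$, a leaf $x$ satisfies $4^{i(x)}\le1+4a(x)/\bar a$. If $\bar a=0$, every index is zero. In either case,
$$
\sum_{Q\in\mathcal A}4^{i(Q)}p(Q)\le5\qquad\text{for every family $\mathcal A$ of disjoint cells.} \tag{4}
$$

**Comparisons.** Let $E_ig$ be the Whitney extension of $g|_{Z_i}$. For a cell $Q$ in layer $l\ge1$, define
$$
\nu_Q(g)=\mu_Q\big(E_{i(Q)}g\big)-\mu_{Q^\uparrow}\big(E_{i(Q^\uparrow)}g\big).
$$
The two extensions agree at a point of $Q^\uparrow\cap Z_{i(Q^\uparrow)}$. Therefore
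$$
|\nu_Q(g)|\lesssim2^{-l}\operatorname{Lip}\big(g|_{Z_{i(Q)}}\big). \tag{5}
$$

Note that $\operatorname{Lip}(g|_Z)=\max_{e\in Z\times Z}\nabla g(e)$. By separation, a linear functional bounded by this seminorm is a convex combination of the functionals $g\mapsto\nabla g(e)$, $e\in Z\times Z$.

Apply this fact to (5), and also to $g\mapsto\nabla(E_ig)(e)$ for $e\sim\pi$. Jensen's inequality gives distributions $\pi_Q$ on pairs in $Z_{i(Q)}$, and $\pi_i$ on pairs in $Z_i$, such that
$$
\nu_Q(g)^2\lesssim4^{-l}\mathcal E_{\pi_Q}(g),\qquad\mathcal E_\pi(E_ig)\lesssim\mathcal E_{\pi_i}(g). \tag{6}
$$

**Types of cells.** A cell $Q$ in layer $l\ge1$ has one of three types.

- It is *rare* if it is retired or $i(Q)>\Lambda$. Put $w_Q=h$.
- It is a *boundary* cell if it is not rare, and either $l\le\Lambda$ or $i(Q)>i(Q^\uparrow)$. Put $w_Q=\Lambda$.
- It is *regular* otherwise.

The boundary cells form at most $2\Lambda$ families of disjoint cells: one for each top layer, and one for each newly reached index. Only rare and boundary cells receive comparisons of their own. The regular cells share the distributions $\pi_i$.

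> **Algorithm 1: Layered Comparison**
>
> For $t=1,\dots,T$:
>
> 1. Compute the sets $Z_i$, the types of the cells, and the distributions in (6).
> 2. Form the measure
> $$\frac1{17}\Big(\sum_{i=0}^{\Lambda}\frac{\pi_i}{4^i\Lambda}+\sum_{Q\text{ not regular}}\frac{p(Q)}{w_Q}\,\pi_Q\Big).$$
> Complete it to a distribution $q$ by putting the remaining mass on $(y_0,y_0)$.
> 3. Play $\lfloor k/2\rfloor$ independent pairs from $q$. If $k$ is odd, also play $y_0$.
> 4. For each pair $e_j$, independently draw a sign $b_j$ with mean $\nabla f_t(e_j)$. Update the posterior and the retired cells.

To check Step 2, multiply each coefficient inside the parentheses by $4^i$, where $i$ is its index. By (4), the products sum to at most $2+10+5=17$. Thus $q$ is well defined, and each played point has expected gap $a$ at most $\bar a$.

For $S\subset Y$, define the function
$$
G_S=\mathbb E_t\big[\big(p(S)-\mathbf 1\{X^*\in S\}\big)f_t\big].
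$$
It is additive in $S$, and $G_Y=0$. The conditional regret of iteration $t$ is at most
$$
\sum_xp(x)\bar f(x)-\mathbb E_tf_t(X^*)=\sum_xG_{\{x\}}(x)=\sum_Q\nu_Q(G_Q). \tag{7}
$$
The last equality telescopes from the root to each leaf $x$, where $E_{i(x)}g(x)=g(x)$.

### 3.4 Regret Analysis

We measure what an iteration reveals about a set $S$ by
$$
H_t(S,\phi)=\mathbb E_t\Big(\sqrt{p_{t+1}(S)+\phi}-\sqrt{p_t(S)+\phi}\Big)^2,\qquad H_t(S)=H_t(S,0).
$$

**Lemma 3.4.** *Suppose that $S$, $\phi\ge0$ and a linear functional $\nu$ are known before iteration $t$. If $\nu(g)^2\le R\,\mathcal E_q(g)$ and $|\nu(g)|\le D\operatorname{Lip}(g)$ for all $g$, then*
$$
\nu(G_S)^2\lesssim(R/k+D^2)\,\big(p_t(S)+\phi\big)\,H_t(S,\phi).
$$

**Proof.** By the Riesz representation theorem, $\nu(g)=\mathbb E_q[u\nabla g]$ for some $u$ with $\mathbb E_qu^2\le R$. Let $\Xi$ be the average of $u(e_j)b_j$ over the pairs played. Given $(f_t,X^*)$ and the past, it has mean $\nu(f_t)$ and second moment at most $\tau=R/\lfloor k/2\rfloor+D^2$.

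Since $\Xi$ is observed,
$$
\mathbb E_t\big[(p_{t+1}(S)-p_t(S))\Xi\big]=-\nu(G_S),\qquad
\mathbb E_t\big[p_{t+1}(S)\Xi^2\big]=\mathbb E_t\big[\mathbf 1\{X^*\in S\}\Xi^2\big]\le\tau p_t(S).
$$
Factor $(p_{t+1}(S)+\phi)-(p_t(S)+\phi)$ as a difference of squares. Cauchy–Schwarz gives $\nu(G_S)^2\le4\tau(p_t(S)+\phi)H_t(S,\phi)$. ∎

We next define the windows. Let $d_t(x)$ be the last layer in which the cell of $x$ is active. For $1\le c\le m$, let $b(c)$ be the largest power of two dividing $c$. The *window* of $c$ is the interval of layers $(c-b(c),c]$.

By binary expansion, the windows with $c\le d<c+b(c)$ partition $\{1,\dots,d\}$, and there are $O(\Lambda)$ of them. For a cell $P$ in layer $c$, put
$$
S_t(P)=\{x\in P:c\le d_t(x)<c+b(c)\},\qquad R(P)=\max\|\mu_{P'}-\mu_{P''}\|_\pi^2.
$$
The maximum is over cells on the path to $P$ in layers $c-b(c),\dots,c$.

**Lemma 3.5.** *For each layer $l\ge1$ and all non-root cells $Q,P$:*

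1. $\mathbb E\sum_t\sum_{Q\text{ in layer }l}H_t(Q)\lesssim l$.
2. $\mathbb E\sum_{t:\,p_t(Q)>0}H_t(Q)/\sqrt{p_t(Q)\mu(Q)}\le2$.
3. $\mathbb E\sum_tH_t\big(S_t(P),\mu(P)/\theta\big)\lesssim\Lambda\mu(P)$.
4. $\sum_P\mu(P)R(P)\lesssim\Lambda A^2$.

**Proof.** *Part 1.* Squared Hellinger distance is at most relative entropy. By the chain rule, the sum is at most the entropy of the layer-$l$ cell of $X^*$. This is at most $\ln|Y_l|\lesssim l$.

*Part 2.* The summand is twice the conditional expected decrease of $\sqrt{p_t(Q)/\mu(Q)}$, a nonnegative process that starts at $1$.

*Part 3.* Write $S_t=S_t(P)$ and
$$
B_t=\frac{p_t(S_t)}{\mu(P)}+\frac1\theta,\qquad B_t'=\frac{p_{t+1}(S_t)}{\mu(P)}+\frac1\theta .
$$
Then $\mathbb E_tB_t'=B_t$. Also $B_t\le2\theta$, because $S_t$ is empty once $P$ is retired.

Let $\psi$ have derivative $\psi'(z)=\ln\min\{z,4\theta\}$. It is $O(\Lambda)$-Lipschitz on $[1/\theta,\infty)$. For $0<z\le2\theta$ and $z'>0$,
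$$
\psi(z')-\psi(z)-\psi'(z)(z'-z)\ge\big(\sqrt{z'}-\sqrt z\big)^2/10 .
$$
If $z'\le4\theta$, this follows from $z'\ln(z'/z)-z'+z\ge(\sqrt{z'}-\sqrt z)^2$. Otherwise $z'\ge2z$, and the left side is at least $\int_z^{3z/2}(z'-v)\,dv/v\ge z'/10$.

The sum in Part 3 is therefore at most
$$
10\mu(P)\,\mathbb E\sum_t\big(\psi(B_t')-\psi(B_t)\big)
\lesssim\Lambda\mu(P)\,\mathbb E\Big[|B_{T+1}-B_1|+\sum_t|B_t'-B_{t+1}|\Big].
$$
The first term in the brackets has expectation at most $2$. Furthermore,
$$
\mathbb E|B_t'-B_{t+1}|\le\Pr[X^*\in S_t\triangle S_{t+1}]/\mu(P).
$$
Since $d_t(X^*)$ never increases, $X^*$ enters $S_t$ at most once and leaves at most once. This can happen only if $X^*\in P$. These terms also sum to at most $2$.

*Part 4.* For $X\sim\mu$ with cells $Q_l(X)$, the sequence $\mu_{Q_l(X)}-\delta_o$ is a martingale in the Hilbert norm $\|\cdot\|_\pi$. Its final value has norm at most $A$, so its expected squared increments sum to at most $A^2$.

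By Doob's inequality, the sum of $\mu(P)R(P)$ over layer $c$ is at most $16$ times the sum of the expected squared increments in the window of $c$. Windows of equal length are disjoint, and there are $O(\Lambda)$ lengths. ∎

**Lemma 3.6.** *For every prior, the expected regret of Algorithm 1 against $Y$ is $O\big(\sqrt T+\Lambda^2A\sqrt{T/k}\big)$.*

**Proof.** We split (7) according to the types of the cells.

*Rare and boundary cells.* By (5), (6) and Step 2, Lemma 3.4 applies with $R\lesssim4^{-l}w_Q/p_t(Q)$ and $D\lesssim2^{-l}$. It gives
$$
|\nu_Q(G_Q)|\lesssim2^{-l}\sqrt{p_t(Q)H_t(Q)}+2^{-l}\sqrt{w_QH_t(Q)/k}.
$$
By Cauchy–Schwarz and Lemma 3.5(1), the first terms contribute $O(\sum_l2^{-l}\sqrt{Tl})=O(\sqrt T)$. By Lemma 3.5(2), the second terms contribute at most a constant times
$$
\sqrt{V/k}\ \Big(\mathbb E\sum_t\sum_{Q\text{ not regular}}w_Q\sqrt{p_t(Q)\mu(Q)}\Big)^{1/2}. \tag{8}
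$$
We bound the inner sum in three parts.

- Each family of disjoint boundary cells contributes at most $\Lambda$, for a total of $2\Lambda^2$.
- In each layer, cells of index above $\Lambda$ have posterior mass at most $5h^{-4}$, by (4). All layers together contribute $O(m\cdot h\cdot h^{-2})=O(1)$.
- The ratio $p_t(Q)/\mu(Q)$ is a nonnegative martingale, so a given cell is ever retired with probability at most $m/\theta\le h^{-4}$. The retired cells of a layer thus have expected $\mu$-mass at most $h^{-4}$. All layers together contribute $O(1)$ in expectation.

Hence (8) is $O(\Lambda\sqrt{TV/k})$. By Lemma 3.3, this is $O(\Lambda^2A\sqrt{T/k})$.

*Regular cells.* Expand $G_Q=\sum_{x\in Q}G_{\{x\}}$, and divide the active layers of each $x$ into windows. This gives
$$
\sum_{Q\text{ regular}}\nu_Q(G_Q)=\sum_P\ \sum_{i=0}^{i^*(P)}\nu_{P,i}\big(G_{S_t(P)}\big),\qquad i^*(P)=\min\{i(P),\Lambda\}.
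$$
Here $P$ ranges over active non-root cells. The functional $\nu_{P,i}$ is the sum of $\nu_Q$ over the regular cells of index $i$ that lie on the path to $P$ and within its window.

These cells occupy consecutive layers. If there are any, the sum telescopes to
$$
\nu_{P,i}(g)=(\mu_{P'}-\mu_{P''})(E_ig),
$$
where $P'\subset P''$ are among the cells defining $R(P)$, and the layer number of $P''$ is at least $\Lambda$.

By (6) and Step 2, Lemma 3.4 applies with $R\lesssim4^i\Lambda R(P)$ and $D\lesssim2^{-\Lambda}$. Take $\phi=\mu(P)/\theta$ and sum over $i$. The contribution of $P$ is at most a constant times
$$
\Big[4^{i^*(P)}\big(p_t(S_t(P))+\mu(P)/\theta\big)\Big]^{1/2}
\Big[\big(\Lambda R(P)/k+4^{-\Lambda}\big)H_t\big(S_t(P),\mu(P)/\theta\big)\Big]^{1/2}.
$$

Each $x$ lies in $O(\Lambda)$ sets $S_t(P)$, and $i^*(P)\le i(x)$ for each of them. By (4), the first brackets sum over $P$ to $O(\Lambda+4^\Lambda m/\theta)=O(\Lambda)$.

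By Lemma 3.5(3)–(4), the second brackets have expected sum $O(\Lambda^3A^2/k+\Lambda h^{-3})$ over $P$ and $t$. Cauchy–Schwarz bounds the total by $O(\Lambda^2A\sqrt{T/k}+\sqrt T)$. ∎

### 3.5 The Lower Bound and the Main Result

The adversary will draw a fresh random sample at each iteration, plant one fixed point in it, and use the dual potential of the resulting transport problem as the cost. Exact function values could reveal the planted point, so we first mask them. Put $\Lambda_2=1$, and $\Lambda_k=\Lambda$ for $k>2$.

**Lemma 3.7.** *There are a constant $c>0$ and a randomized rule that turns each $F\in\mathcal F$ into a cost $f\in\mathcal F$, with the following properties.*

1. *At every point, $|\mathbb E[f\mid F]+cF|\le2c/N$.*
2. *For any $k$ fixed points and any random $F$ taking finitely many values, the mutual information between $F$ and the $k$ values of $f$ is $O(k\Lambda_k)$.*

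**Proof.** All noise coefficients below are independent and uniform on $[-1,1]$. The constant $c$ is small enough that $f\in\mathcal F$.

For $k=2$, take $f(x)=c(\xi_0+\langle\xi,x-o\rangle-F(x))$. Consider two points at distance $d>0$. Their values lie in a region of area $O(d)$, so their differential entropy is at most $\ln d+O(1)$.

Some coordinate $j$ of the two points differs by at least $d/\sqrt n$. The map from $(\xi_0,\xi_j)$ to the values then has determinant $\Omega(d)$ in absolute value. Their entropy given $F$ is therefore at least $\ln d-O(1)$. For coinciding points, use $\xi_0$ alone.

For $k>2$, define the tents $\varphi_{l,z}(x)=(2^{1-l}-\|x-z\|)_+$ for $z\in Y_l$. At any point of $\mathcal K$, at most $5^n$ tents of layer $l$ are nonzero, and their sum is at least $2^{-l}$. With $u=\lceil h\rceil$, put
$$
\mathcal Ig=\frac{\sum_{z\in Y_u}g(z)\varphi_{u,z}}{\sum_{z\in Y_u}\varphi_{u,z}},\qquad
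\xi=\xi_0+\frac1h\sum_{l=1}^{u+2}\sum_{z\in Y_l}\xi_{l,z}\varphi_{l,z},\qquad f=c\,\mathcal I(\xi-F).
$$
The noise $\xi$ is $O(1)$-Lipschitz and bounded by $O(1)$. We have $|\mathcal Ig-g|\le2^{1-u}\operatorname{Lip}(g)$, which gives Part 1. The interpolation weights are $O(2^u)$-Lipschitz and involve only points within distance $2^{1-u}$. Hence $\operatorname{Lip}(\mathcal Ig)\lesssim\operatorname{Lip}(g)$.

The $k$ observations are determined by the values of $\xi-F$ at distinct points $y_1,\dots,y_J\in Y_u$, with $J\le5^nk$. Let $d_j$ be the distance from $y_j$ to $\{y_1,\dots,y_{j-1}\}$. By the Lipschitz bound, the entropy of these values is at most $\sum_{j\ge2}\ln d_j+O(J)$.

For $j\ge2$, choose $l$ with $3\cdot2^{-l}\le d_j<6\cdot2^{-l}$. Since $2^{-u}<d_j\le1$, we have $1\le l\le u+2$. Some tent of layer $l$ exceeds $d_j/6$ at $y_j$ and vanishes at every earlier point.

Together with $\xi_0$, the coefficients of these tents act on the values through a triangular matrix. Its diagonal entries after the first are at least $d_j/(6h)$. The entropy given $F$ is thus at least $\sum_{j\ge2}\ln d_j-O(J\ln h)$, which proves Part 2. ∎

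**Lemma 3.8.** *We have $\mathsf{regret}_{T,k}\gtrsim\sqrt T+M_N/(k\Lambda_k)$.*

**Proof.** The costs $f_t(x)=\epsilon_t\|x-o\|$, with independent random signs, give $\mathsf{regret}_{T,k}\gtrsim\sqrt T$. We obtain the other term in three steps. Since the costs will be random, we may assume that the player is deterministic.

*The planted point.* Let $L=\lceil C_1\Lambda_kN\rceil$ for a large constant $C_1$. Choose a finitely supported $\mu$ whose expected matching cost with $L$ points is at least $M_L/2$.

For a sample $X_1,\dots,X_L$ from $\mu$, let $F_0$ maximize $\sum_iF_0(X_i)$ among $1$-Lipschitz functions with $\mu(F_0)=0$. By the triangle inequality, the expected maximum is at least $M_L/4$. Thus $F=(F_0-\mathbb EF_0)/2$ belongs to $\mathcal F$, has mean zero, and satisfies $\sum_i\mathbb EF(X_i)\ge M_L/8$.

Give $\omega=(i,x)$ the probability $\rho(\omega)=\mu(x)/L$, and put
$$
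g_\omega=\mathbb E[F\mid X_i=x],\qquad\Delta_\omega=\max_{\mathcal K}g_\omega,\qquad\Delta=\frac{M_L}{16L}.
$$
Then $\mathbb E_\rho\Delta_\omega\ge2\Delta$. For each $y$, the projections $\mathbb E[F(y)\mid X_i]$ are orthogonal, so
$$
\mathbb E_\rho\,g_\omega(y)^2\le1/L. \tag{9}
$$

Keep only those $\omega$ with $\Delta_\omega\ge\Delta$. Put $\alpha_\omega=\Delta/\Delta_\omega$, and let $\rho'$ be the distribution on them proportional to $\rho(\omega)\Delta_\omega$. Its normalizing constant is at least $\Delta$. Hence
$$
\rho'(\omega)\alpha_\omega\le\rho(\omega). \tag{10}
$$

In the environment $P_0$, each iteration draws a fresh sample and applies Lemma 3.7 to its $F$. The environment $P_\omega$ does the same, except that each sample is conditioned on $X_i=x$ with probability $\alpha_\omega$. The adversary draws $\omega\sim\rho'$ once and then uses $P_\omega$.

*The player rarely detects the change.* For a $k$-tuple $\mathbf x$, let $D_\omega(\mathbf x)$ be one minus the Hellinger affinity between the observation laws under $P_0$ and $P_\omega$. This divergence is convex and is at most relative entropy. By (10), independence of the $X_i$, and Lemma 3.7,
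$$
\mathbb E_{\rho'}D_\omega(\mathbf x)\le\frac1L\sum_iI\big(X_i;f(\mathbf x)\big)\le\frac{I\big(F;f(\mathbf x)\big)}L\le\frac1{1000T}, \tag{11}
$$
provided that $C_1$ is large enough.

We pass to transcripts by a stopping argument (compare [10]). Let $\mathbf x_t$ be the tuple played at time $t$. A hybrid environment follows $P_\omega$ at time $t$ if $\sum_{s\le t}D_\omega(\mathbf x_s)\le1/200$, and follows $P_0$ otherwise.

By induction on the number of iterations, its affinity with $P_0$ is at least $1-1/200$. Their total variation distance is therefore at most $1/10$. The hybrid agrees with $P_\omega$ unless the threshold is crossed, so
$$
\operatorname{TV}(P_0,P_\omega)\le\frac15+P_0\Big[\sum_tD_\omega(\mathbf x_t)>\frac1{200}\Big].
$$
By (11) and Markov's inequality, $\mathbb E_{\rho'}\operatorname{TV}(P_0,P_\omega)\le2/5$.

*The regret.* Put
$$
\Gamma_\omega=\frac{\alpha_\omega}k\sum_{t,j}\big(g_\omega(x_{t,j})\big)_+\in[0,T\Delta].
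$$
Under $P_\omega$, the mean cost is within $2c/N$ of $-c\alpha_\omega g_\omega$. The expected regret is thus at least $c(T\Delta-\mathbb E_{P_\omega}\Gamma_\omega-2)$.

By (9) and (10), $\mathbb E_{\rho'}\mathbb E_{P_0}\Gamma_\omega\le T/\sqrt L\le\sqrt T$. Changing $P_0$ to $P_\omega$ adds at most $2T\Delta/5$. Therefore
$$
\mathsf{regret}_{T,k}\ge c\big(3T\Delta/5-\sqrt T-2\big).
$$
Since $M_L\ge M_N$, we have $T\Delta\gtrsim M_N/(k\Lambda_k)$. Combining this with $\mathsf{regret}_{T,k}\gtrsim\sqrt T$ completes the proof. ∎

Lemma 3.2 gives $A\sqrt{T/k}\lesssim\sqrt\Lambda\,M_N/k$. Together with (1), the minimax reduction, and Lemmas 3.6 and 3.8, this proves the main result.

**Theorem 3.9.** *For each $n$ there are constants $c,C>0$ with the following property. Let $\mathcal K\subset\mathbb R^n$ be compact with diameter $1$, and let $k\ge2$ and $kT\ge16$. Then*
$$
c\left(\sqrt T+\frac{M_{kT}}{k\log\log(kT)}\right)\le\mathsf{regret}_{T,k}\le C\left(\sqrt T+\big(\log\log(kT)\big)^{5/2}\,\frac{M_{kT}}k\right).
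$$
*For $k=2$, the lower bound improves to $\mathsf{regret}_{T,2}\ge cM_{2T}$.*

## 4 Results for Specific Decision Sets

Theorem 3.9 turns matching theorems into regret bounds. On a cube, $M_N$ is of order $\sqrt N$ for $n=1$, $\sqrt{N\log N}$ for $n=2$, and $N^{1-1/n}$ for $n\ge3$. The planar lower bound is due to [2]. Upper bounds for arbitrary distributions are in [4, 17].

**The square.** With two evaluations,
$$
\sqrt{T\log T}\lesssim\mathsf{regret}_{T,2}\lesssim\sqrt{T\log T}\,(\log\log T)^{5/2}.
$$
The full-information rate $O(\sqrt T)$ is attained once $k\ge(\log T)(\log\log T)^5$. It requires $k=\Omega(\log T/(\log\log T)^2)$. In contrast to the convex case, no fixed number of evaluations suffices.

**Higher-dimensional cubes.** For $n\ge3$, the regret is $\sqrt T+T^{1-1/n}k^{-1/n}$, up to powers of $\Lambda$ in the second term. The rate $O(\sqrt T)$ therefore takes $T^{n/2-1}$ evaluations per iteration, up to powers of $\log\log T$.

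**A set with the covering numbers of the square.** Let $\mathcal K\subset\mathbb R^4$ be the rescaled product of four middle-half Cantor sets. At level $l$, it has $16^l$ pieces of diameter $O(4^{-l})$, at mutual distance $\Omega(4^{-l})$. Its covering number at radius $r$ is of order $r^{-2}$, as for the square.

For a piece $B$, let $U_B$ be the difference between the two sample counts in $B$. Matching within pieces, from fine to coarse, costs at most a constant times
$$
\sqrt N+\sum_{l\ge1:\,16^l\le N}4^{-l}\sum_{B\text{ at level }l}|U_B|.
$$
Each level contributes $O(\sqrt N)$ in expectation for every distribution, and $\Theta(\sqrt N)$ for the uniform Cantor measure. The double sum is also a lower bound on the matching cost up to a constant, because $\sum_l4^{-l}\sum_B\operatorname{sign}(U_B)\mathbf 1_B$ is $O(1)$-Lipschitz.

Hence $M_N\asymp\sqrt N\log N$, and the two-point regret is $\sqrt T(\log T)^{1+o(1)}$. No bound that depends only on the order of the covering numbers can give the rate proved for the square.

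## 5 Discussions on Possible Extensions

The two sides of Theorem 3.9 differ by a power of $\log\log(kT)$. We have not determined how much of this factor is necessary. For $k=2$ on cubes of dimension other than two, our upper bound does not improve the earlier rates in [8, 9].

The strategy for the adversarial game is obtained through the minimax theorem, and we make no claim that it is efficient. An explicit weighting algorithm with the same guarantee would be valuable. The upper bound keeps only one bit from each pair of evaluations, so such an algorithm could suit the bandwidth-limited systems that motivated the question in [18].

Finally, the constants depend on $n$ through local packing bounds, linear extension and the masking noise. We do not know whether matching determines the regret on every compact metric space with universal constants.

## 6 Conclusion

We determined the minimax regret of online Lipschitz optimization with any number $k\ge2$ of evaluations, on every compact Euclidean decision set, up to iterated logarithms. It is the full-information regret plus $T$ times the worst-case expected average edge length of an optimal matching between two samples of $kT$ points.

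## References

[1] A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.

[2] M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

[3] L. Ambrosio, F. Stra, and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173, 2019.

[4] S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31, 2021.

[5] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[6] S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Physical Review E*, 90, 2014.

[7] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

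[8] K. Eldowa and P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.

[9] K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, and P. Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.

[10] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

[11] R. Kleinberg, A. Slivkins, and E. Upfal. Bandits and experts in metric spaces. *Journal of the ACM*, 66, 2019.

[12] W. Krichene, M. Balandat, C. Tomlin, and A. Bayen. The Hedge algorithm on a continuum. *ICML*, 2015.

[13] T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

[14] O.-A. Maillard and R. Munos. Online learning in adversarial Lipschitz environments. *ECML PKDD*, 2010.

[15] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

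[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[17] M. Talagrand. The Ajtai–Komlós–Tusnády matching theorem for general measures. In *Probability in Banach Spaces 8*, 1992.

[18] L. Yang, C. Tan, and W. S. Wong. Recursive exponential weighting for online non-convex optimization. arXiv:1709.04136, 2017.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
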